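# Polynomial-Time Estimation of Grouped Heterogeneous Mixtures with Fewer Groups than Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the grouped heterogeneous mixture model, clusters fall into $G$ groups that mix the same $L$ latent distributions in different proportions. With one group and Gaussian components in dimension $d$, density estimation is believed to require superpolynomial time. We determine how many groups remove this barrier, using two observations per cluster, no group labels and no separation between components.

For components with a common unknown covariance, the exponent of the running time is $O(L-G+1)$ for all well-conditioned mixing proportions. It drops to $O(L/G)$ for all but a fraction $2^{-L}$ of the proportion matrices, simultaneously for all components. Thus any fixed ratio of groups to components typically suffices for polynomial time. For unequal covariances, we obtain polynomial time whenever $L-G$ is bounded. Statistical query lower bounds show that neither threshold can be improved: $L-G$ must be bounded in the worst case, and $L/G$ must be bounded for typical proportions.

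**Key words**: Clustered data; Computational complexity; Density estimation; Gaussian mixture; Statistical query

## 1 Introduction

Observations collected in schools, hospitals or districts often come from the same latent subpopulations, present in different amounts. A natural model for the $i$th cluster is

$$
f_i(y)=\sum_{k=1}^L\pi_{ik}h_k(y),\qquad i=1,\ldots,m. \tag{1}
$$

Sugasawa (2018) lets the vector $\pi_i$ take only $G$ values and calls the result the grouped heterogeneous mixture (GHM) model. The multilevel latent class model of Vermunt (2003) is a close relative. Sugasawa fits the model by a generalized EM algorithm and studies the global likelihood maximizer for fixed $G$ and $L$. This leaves open whether an accurate fit can be computed when $L$ and the dimension are large.

For $G=1$ and Gaussian components, much is known. Polynomial time is possible for fixed $L$ (Belkin and Sinha, 2010; Moitra and Valiant, 2010). It is also possible for growing $L$ if the covariance is common and known (Do and Dao, 2026, extending Diakonikolas and Kane, 2024). If the common covariance is unknown, statistical query algorithms need $d^{\Omega(L)}$ resources (Diakonikolas et al., 2017), and lattice assumptions exclude polynomial time (Bruna et al., 2021; Gupte et al., 2022).

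The closest work for $G>1$ is Lee et al. (2013), who proposed exploiting the differences between mixtures with shared components. They find a projection that preserves distances between component means, provided the group means span the same affine space. They also recover components with disjoint supports. Moment methods for multi-view data require linearly independent component means (Anandkumar et al., 2012). Vandermeulen and Scott (2019) and Fan et al. (2026) treat identifiability and nonparametric rates. None of these gives a polynomial-time estimator for many overlapping components.

When $G\ge L$ and the proportions have full rank, each component is a linear combination of the group densities. Our subject is the case $G<L$, where this fails. We obtain the following answer, in which "necessary" refers to statistical query algorithms.

| Proportions | Covariances | Exponent achieved | Exponent necessary |
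|---|---|---|---|
| worst case | common | $O(L-G+1)$ | $\Omega(L-G)$ |
| typical | common | $O(L/G)$ | $\Omega(\log(L/G))$ |
| worst case | arbitrary | a function of $L-G$ | $\Omega(L-G)$ |

The upper bounds have two parts. First, we show that information about the components which is invisible in the group weights either appears in low-order moments or does not affect the group densities. Second, we show that repeated linear regression solves the resulting linear equations without knowing their coefficients.

Several ingredients are borrowed. We reveal each observation gradually, as in stochastic localization (Eldan, 2013) and in diffusion methods for mixtures (Chen et al., 2025; Gatmiry et al., 2025). Tosh et al. (2021) showed that paired observations determine a linear image of a posterior. Rhodes et al. (2020) estimate density ratios through intermediate distributions. Our regression analysis combines the iteration of Landweber (1951) with the potential argument of Hébert-Johnson et al. (2018). Our moment inequalities adapt arguments of Wu and Yang (2020) and Belkin and Sinha (2010). The lower bounds use the hidden direction of Diakonikolas et al. (2017) and the fixed point method of Bondarenko et al. (2013).

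Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Estimation from Pairs of Observations

### 2.1 The model

Let $h_k=N(\mu_k,\Sigma_k)$ on $\mathbb R^d$. The probability vectors $\pi_i$ are independent and identically distributed. Given $\pi_i$, cluster $i$ consists of $n_i\ge2$ independent draws from (1). In the GHM model, $\pi_i$ is a randomly chosen row of a $G\times L$ matrix $\Pi$. Put

$$
w=\mathrm E\,\pi_i,\qquad f=\sum_kw_kh_k,\qquad W=\mathrm E\,\pi_i\pi_i^t,\qquad B=W^{1/2}.
$$

Then $\|B\|\le1$, $W\mathbf 1=w$ and $|B\mathbf 1|=1$. In the GHM model, $W$ has rank at most $G$. We write $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product.

Given $R\ge1$ and $\sigma\in(0,1]$, we use the following conditions.

- **(C1)** $|\mu_k|\le R$ and $R^{-1}I\preceq\Sigma_k\preceq RI$ for all $k$.
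- **(C2)** $w_k\ge\sigma$ for all $k$.
- **(C3)** The $(L-r)$th largest eigenvalue of $W$ is at least $\sigma$.
- **(C4)** There are $G\le L$ groups, each of probability at least $\sigma$, and $\Pi$ belongs to the set $\mathcal P_{G,L}$ defined in Lemma A4.

For $G$ well-conditioned groups, (C3) holds with $r=L-G$. The set $\mathcal P_{G,L}$ does not depend on the components. It has probability at least $1-2^{-L}$ when the rows of $\Pi$ are independent and uniform on the simplex.

For an accuracy $\varepsilon\in(0,1/2]$, put $\Lambda=dLR/(\sigma\varepsilon)$.

### 2.2 Revealing an observation gradually

Let $\tau=\Lambda^2$ and $\delta=\tau/T$, where the integer $T$ is a fixed power of $\Lambda$, rounded up. From an observation $y$ and independent standard normal vectors $\xi_s$, form

$$
z_s=\sqrt\delta\,y+\xi_s,\qquad Y_s=\sqrt\delta\sum_{j\le s}z_j,\qquad s=1,\ldots,T,
$$

with $Y_0=0$. We write $h_k(z_{1:s})$ and $f(z_{1:s})$ for the densities of this path, and $\phi$ for standard normal densities. Let $\bar\mu_s=\mathrm E_f[y\mid z_{1:s}]$.

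We estimate the path law by a process $\omega$ with transitions $N(\sqrt\delta\,\widehat\mu_s(z_{1:s}),I)$. Stage $S$ constructs $\widehat\mu_S$ from $\widehat\mu_0,\ldots,\widehat\mu_{S-1}$.

Fix $S$. For $s\le S$, let $Z^s$ be the path of length $S$ that uses $y$ for its first $s$ steps and follows $\omega$ afterwards. Let $\nu$ be its law when $y\sim f$ and $s$ is uniform on $\{0,\ldots,S\}$. Define

$$
l_s=\Big(\frac{h_k(z_{1:s})}{\omega(z_{1:s})}\Big)_{k\le L},\qquad \bar l=\frac{d\nu}{d\omega}=\frac1{S+1}\sum_{s=0}^Sw\cdot l_s,\qquad \rho_s=l_s/\bar l .
$$

Fix an integer $t\ge1$. For multi-indices $|\alpha|\le t$, put

$$
M_{s,\alpha}=\big(\mathrm E_{h_k}[y^\alpha\mid z_{1:s}]\big)_{k\le L},\qquad J_{s,\alpha}=B(M_{s,\alpha}\circ\rho_s).
$$

The array $J=(J_{s,\alpha})$ is the target of stage $S$. If $y\sim h_k$, then $\mathrm E[y^\alpha x(Z^s)]$ is the $k$th entry of $\mathrm E_\nu[xM_{s,\alpha}\circ\rho_s]$. Hence two members $y,y'$ of one cluster, with independent added noise, satisfy

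$$
\mathrm E\big[y^\alpha x(Z^s)\;y'^{\alpha'}x'(Z'^{s'})\big]=\mathrm E_\nu[xJ_{s,\alpha}]\cdot\mathrm E_\nu[x'J_{s',\alpha'}] \tag{2}
$$

for bounded functions $x,x'$. So pairs determine the moments needed to regress $J$ on known functions, up to a rotation of $\mathbb R^L$.

This ambiguity is harmless. Since $J_{0,0}=B\mathbf 1/\bar l$, we have

$$
(\bar\mu_S)_j=\frac{J_{0,0}\cdot J_{S,e_j}}{J_{0,0}\cdot J_{S,0}},\qquad u:=B\Big(\frac{h_k}{f}\Big)_{k\le L}=\frac{|J_{0,0}|\,J_{T,0}}{J_{0,0}\cdot J_{T,0}}, \tag{3}
$$

where the second identity refers to stage $S=T$.

### 2.3 Iterated regression algorithm

Let $\mathcal G_S$ be the set of paths with $|z_s|,|Y_s|\le\Lambda^4$ for all $s\le S$. Let $o_s=\omega(z_{s+1}\mid z_{1:s})/\phi(z_{s+1})$, which is known for $s<S$. A *block* of variables is either $(Y_s,z_{s+1},o_s)$ for some $s<S$, or $Y_S$.

**Algorithm 1 (stage $S$).** Start from $\widehat J^{(0)}=0$. For $\iota=0,\ldots,I-1$, take $m_1$ unused clusters and carry out two steps.

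- *(Pair step)* Let $x=(x_a)$ list the products of an entry of $(1,\widehat J^{(\iota)})$, a monomial of degree at most $D_1$ in one block, and the indicator of $\mathcal G_S$. Estimate the matrix (2), indexed by $(s,\alpha,a)$, by a symmetrized sample mean. Write its best positive semidefinite approximation of rank at most $L$, in Frobenius norm, as $\widehat C^t\widehat C$, where $\widehat C$ has $L$ rows.
- *(Regression step)* Estimate $\mathrm E_\nu xx^t$ by a sample mean. Over vectors $\gamma_{s,\alpha,a}\in\mathbb R^L$ with total norm at most $\Gamma_2$, minimize

$$
\sum_{s,\alpha}\Big\{\widehat{\mathrm E}_\nu\Big|\sum_a\gamma_{s,\alpha,a}x_a\Big|^2-2\sum_a\gamma_{s,\alpha,a}\cdot\widehat C_{s,\alpha,a}\Big\}.
$$

  Let $\widehat J^{(\iota+1)}(z)$ be the projection of the array $(\sum_a\gamma_{s,\alpha,a}x_a(z))_{s,\alpha}$ onto the ball of radius $\Gamma_1$.

Return $\widehat J=\widehat J^{(\iota)}$ for a uniformly random $\iota<I$. Substitute it in (3), reading a ratio with zero denominator as zero. Projection onto the balls of radii $\Lambda^6$ and $1/\sigma$ gives $\widehat\mu_S$ and, when $S=T$, $\widehat u$.

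The tuning parameters are chosen in the Appendix. Along a given path each $\widehat\mu_s$ is computed only once, so the evaluation costs of the stages add.

### 2.4 Cluster-wise densities

Let $\widehat\Omega$ be a sample estimate of $\mathrm E_f\widehat u\widehat u^t$ from unused clusters. For a further cluster $i$, let $\bar u_i$ be the average of $\widehat u$ over the paths of its $n_i$ observations. With a small $\lambda_0>0$, estimate its path density by

$$
\omega(z)\,\widehat u(z)^t(\widehat\Omega+\lambda_0I)^{-1}\bar u_i. \tag{4}
$$

To convert a path estimate $p$ into a function on $\mathbb R^d$, draw $\xi_1,\ldots,\xi_T$ once, with average $\bar\xi$. Report

$$
y\mapsto \phi_{1/\tau}(y)\,p(z)/\phi(z),\qquad z_s=\sqrt\delta\,y+\xi_s-\bar\xi, \tag{5}
$$

where $\phi_{1/\tau}$ is the $N(0,I/\tau)$ density. Applied to $\omega$ and to (4), this defines $\widehat f$ and $\widehat f_i$. Splitting the clusters into two halves and exchanging their roles gives an estimate for every cluster.

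## 3 Theoretical Properties

Time is counted in operations on real numbers.

**Theorem 1.** *Assume (C1), (C2) and one of the following.*

- *(a) The covariance is common and (C3) holds. Put $D=r+1$.*
- *(b) The covariance is common and (C4) holds. Put $D=L/G$.*
- *(c) The covariances are arbitrary and (C3) holds. Put $D=D_r$, a constant depending only on $r$.*

*The procedure of Section 2 can be tuned, given only $L,R,\sigma,\varepsilon$ and $r$ or $G$, so that it trains on two observations from each of $\Lambda^{O(D)}$ clusters, runs in time $\Lambda^{O(D)}$, and satisfies*

$$
\mathrm E\|\widehat f-f\|_1\le\varepsilon,\qquad \mathrm E\|\widehat f_i-f_i\|_1\le\varepsilon+\sqrt{\operatorname{rank}(W)/n_i}.
$$

*Constructing $\widehat f_i$ takes time $n_i\Lambda^{O(D)}$, and each estimate can be evaluated at a point in time $\Lambda^{O(D)}$.*

In the GHM model the last term is at most $\sqrt{G/n_i}$, which involves neither $d$ nor $L$. Part (b) gives polynomial time even if there are a hundred components for every group, and the components may be chosen adversarially after $\Pi$. Normal linear regressions with Gaussian covariates fall under part (c), because covariates and response are then jointly Gaussian in each component.

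For the converse, we let an algorithm see both $\Pi$ and the group labels. A *statistical query* with tolerance $\vartheta$ names a function of $(g,y_1,\ldots,y_n)$ with values in $[-1,1]$, where $g$ is the group of a cluster of size $n$. It receives the expectation of that function up to an arbitrary error of at most $\vartheta$. Answering such a query by a sample mean takes about $\vartheta^{-2}$ clusters.

**Theorem 2.** *Let $d\ge L$ be sufficiently large, let $n\le d^{1/4}$, and let the groups be equally likely. Suppose that a statistical query algorithm estimates $f$ to $L^1$ error $1/2$, with probability at least $1/2$, for all components that have a common covariance and satisfy (C1) with $R=10^4L^2$. In each case below, it makes at least $e^{\sqrt d/10}$ queries or uses a tolerance below $d^{5-t/8}$.*

- *(a) For every fixed $r$ and $G=L-r\ge1$, this holds with $t=2r+1$ for some $\Pi$ that satisfies (C2) and (C3) with $\sigma=c_r/L$. Here $c_r>0$ and the required size of $d$ depend only on $r$.*
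- *(b) If $L/G$ exceeds an absolute constant, this holds with $t=\lfloor c\log(L/G)\rfloor$ for a fraction at least $1-2(G/L)^{1/8}$ of all $\Pi$, and these satisfy (C2) with $\sigma=L^{-4}$. Here $c>0$ is absolute.*

Part (a) is a small modification of the construction of Diakonikolas et al. (2017). Part (b) needs a new construction, since the components must match the moments of all groups at once for proportions that we do not choose.

## 4 Discussion

Differences between groups reduce the computational cost of a Gaussian mixture long before they determine its components linearly. The threshold for polynomial time is $G=L-O(1)$ in the worst case and, for a common covariance, $G=\Omega(L)$ for typical proportions.

The results have several limits. The estimators approximate densities and do not recover parameters or group labels. The polynomials have large degree and depend on $R$ rather than $\log R$, so we make no practical claim and report no simulations. The lower bounds apply to statistical query algorithms only.

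We have not closed the gap between the exponents $\log(L/G)$ and $L/G$. We also do not know whether Theorem 1(b) extends to unequal covariances, or whether $D_r$ can be taken linear in $r$. Regression with non-Gaussian covariates is not covered.

# Appendix

## A1 Proof of Theorem 1

By decreasing $\varepsilon$, we may assume that $\Lambda\ge t$ and that $\Lambda$ exceeds any given constant, which in case (c) may depend on $r$. We write $a\lesssim b$ for $a\le\Lambda^{C}b$ with $C$ absolute. In particular, $C$ never depends on $t$ or $D$. We increase $D$ by an absolute factor when needed, and always have $t\le D$.

**A seminorm.** Put $\Delta_{kl}=|\mu_k-\mu_l|+\|\Sigma_k-\Sigma_l\|_F$ and

$$
\Psi=\{\psi\in[-1,1]^L:|\psi_k-\psi_l|\le\Delta_{kl}\text{ for all }k,l\},\qquad \|v\|_*=\max_{\psi\in\Psi}|B(\psi\circ v)|.
$$

Then $|w\cdot v|\le|Bv|\le\|v\|_*\le|v|$. Call $\psi$ *tame* if $\psi\in\Lambda^{O(1)}\Psi$. The product of two members of $\Psi$ lies in $2\Psi$, so

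$$
\|\psi\circ v\|_*\lesssim\|v\|_*\quad\text{for tame }\psi. \tag{A1}
$$

By John's theorem there is a matrix $N$ with $\|v\|_*\le|Nv|\le\sqrt L\|v\|_*$.

**Gaussian formulas.** Under $h_k$, the law of $y$ given $z_{1:s}$ is $N(\mu_{k,s},\Sigma_{k,s})$, where

$$
\Sigma_{k,s}=(\Sigma_k^{-1}+s\delta I)^{-1},\qquad\mu_{k,s}=\Sigma_{k,s}(\Sigma_k^{-1}\mu_k+Y_s).
$$

Moreover,

$$
2\log\frac{h_k(z_{1:s})}{\phi(z_{1:s})}=\mu_{k,s}^t\Sigma_{k,s}^{-1}\mu_{k,s}-\mu_k^t\Sigma_k^{-1}\mu_k-\log\det(I+s\delta\Sigma_k).
$$

When $|Y_s|\le\Lambda^4$, all three expressions are $\Lambda^{O(1)}$-Lipschitz in $(\mu_k,\Sigma_k)$, and $|\mu_{k,s}|\le\Lambda^6$. Hence on $\mathcal G_S$ the vectors $M_{s,\alpha}$ with $|\alpha|\le1$ are tame. The entrywise ratio $l_{s'}/l_s$ is tame whenever its entries are at most $\Lambda^{O(1)}$, because its logarithm is Lipschitz.

Put $F_s=(h_k(z_{s+1}\mid z_{1:s})/\phi(z_{s+1}))_k$, so that

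$$
o_s\,l_{s+1}=F_s\circ l_s. \tag{A2}
$$

The conditional law of $z_{s+1}$ is $N(\sqrt\delta\mu_{k,s},I+\delta\Sigma_{k,s})$. So $\log F_s$ is quadratic in $(Y_s,z_{s+1})$, with coefficients at most $\sqrt\delta\Lambda^{C}$ for a constant $C$ independent of $\delta$.

Fix $T=\Lambda^{O(1)}$ so large that $\delta\mathrm E_f|y|^2\le\varepsilon^2$ and that, on $\mathcal G_S$, both $|\log o_s|$ and the entries of $|\log F_s|$ are at most $1/\Lambda$. Then $F_s$ is tame. Truncating the exponential series at order $q$ gives a polynomial $\widetilde F_s$ of degree $2q$ whose entries are within $\Lambda^{-q}$ of those of $F_s$.

Gaussian tail bounds give $\mathrm P_f(\mathcal G_S^c)\le\varepsilon/T$. Also $|\rho_s|\le(S+1)/\sigma$. We may therefore fix $\Gamma_1=\Lambda^{O(D)}$ with $|J|\le\Gamma_1$ on $\mathcal G_S$.

**The key condition.** Define $\mathcal O_sv=(B(M_{s,\alpha}\circ v))_{|\alpha|\le t}$. This matrix is a polynomial in $Y_s$, and $J_s=\mathcal O_s\rho_s$. Let $C_1$ be a large absolute constant, fixed in Lemma A2.

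**(Q)** There are $\kappa\in[\Lambda^{-D},1]$ and, for each $s\le T$, a scalar polynomial $\varpi_s$ and a matrix polynomial $Q_s$ in $Y_s$, of degree at most $D$ and with coefficients at most $\Lambda^D$. They satisfy $\mathrm P_f(|\varpi_s|<\kappa)\le\varepsilon/T^2$. Whenever $|Y_s|\le\Lambda^4$, they also satisfy

$$
|\varpi_s|\le1,\qquad\|Q_s\mathcal O_sv-\varpi_sv\|_*\le\zeta|v|\ \text{ for all }v,\qquad\text{where }\zeta=\kappa^2\Lambda^{-C_1}.
$$

Thus $Q_s/\varpi_s$ inverts $\mathcal O_s$ up to directions that do not matter. Lemmas A1–A3 show that (Q) suffices, and Lemmas A4–A6 verify it.

Call a system $A(z)X=c(z)$ in an array $X$ *admissible* if each row consists of polynomials of degree at most $D_1/2$ in one block, and the coefficients and the number of rows are at most $\Lambda^{O(D)}$. Let $\|\cdot\|_\nu$ be the $L^2(\nu)$ norm over $\mathcal G_S$.

**Lemma A1.** *Let $D_1=O(D)$ and $\eta=\Lambda^{-O(D)}$. There are $\Gamma_2,I,m_1=\Lambda^{O(D)}$ and a random orthogonal matrix $O$ such that $X=O^t\widehat J$ satisfies*

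$$
\mathrm E\|AX-c\|_\nu^2\le4\|AJ-c\|_\nu^2+\eta
$$

*for every admissible system, conditionally on the earlier stages.*

*Proof.* In round $\iota$, let $C$ have columns $\mathrm E_\nu[x_aJ_{s,\alpha}]$. By (2), the pair step estimates $C^tC$. The dimensions and the second moments of all averaged quantities are at most $\Lambda^{O(D)}$. Hence $\mathrm E\|\widehat C^t\widehat C-C^tC\|_F\le\Lambda^{O(D)}m_1^{-1/2}$, and the same bound holds for the estimate of $\mathrm E_\nu xx^t$.

The Powers–Størmer inequality states that $\|P^{1/2}-P'^{1/2}\|_F^2\le\|P-P'\|_{\rm tr}$ for positive semidefinite matrices (Powers and Størmer, 1970). With the Procrustes formula, it gives an orthogonal $O_{\iota+1}$ such that

$$
\|\widehat C-O_{\iota+1}C\|_F^2\le\|\widehat C^t\widehat C-C^tC\|_{\rm tr}.
$$

Therefore, uniformly over the constraint set, the regression objective equals $\|\sum_a\gamma_ax_a-O_{\iota+1}J\|_\nu^2-\|J\|_\nu^2$ up to an error of expectation at most $\eta'=\Gamma_2^2\Lambda^{O(D)}m_1^{-1/4}$.

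Let $X_\iota=O_\iota^t\widehat J^{(\iota)}$, with $O_0$ the identity. Choose $\Gamma=\Lambda^{O(D)}$ with $\|A\|\le\Gamma$ on $\mathcal G_S$, and put

$$
X'=X_\iota-\Gamma^{-2}A^t(AX_\iota-c).
$$

On $\mathcal G_S$, the array $O_{\iota+1}X'$ is a linear function of $x$ with coefficients of norm $\Lambda^{O(D)}$. It is thus feasible for a suitable $\Gamma_2$. With $a=AX_\iota-c$ and $e=AJ-c$, we have pointwise

$$
|X'-J|^2\le|X_\iota-J|^2-\Gamma^{-2}(|a|^2-2a\cdot e)\le|X_\iota-J|^2-\Gamma^{-2}\big(\tfrac12|a|^2-2|e|^2\big).
$$

The final projection cannot increase the distance to $O_{\iota+1}J$. So

$$
\mathrm E\|X_{\iota+1}-J\|_\nu^2\le\mathrm E\|X_\iota-J\|_\nu^2-\Gamma^{-2}\big(\tfrac12\mathrm E\|a\|_\nu^2-2\|e\|_\nu^2\big)+2\eta'.
$$

Averaging over $\iota<I$ bounds the mean of $\mathrm E\|a\|_\nu^2$ by $4\|e\|_\nu^2+2\Gamma^2(\Gamma_1^2/I+2\eta')$. It remains to choose $I$ and $m_1$. ∎

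The optimization and factorization above are needed only to accuracy $\Lambda^{-O(D)}$, so they take time $\Lambda^{O(D)}$.

The next lemma is where we prevent errors from multiplying over the $T$ stages. Its bound does not involve the errors of earlier stages. Let $\mathcal C_S$ be the set of paths with $f(z_{1:s})\le2\omega(z_{1:s})$ for all $s\le S$.

**Lemma A2.** *Assume (Q), and let $z\sim f$ be independent of the training data. The probability that $z\in\mathcal C_S$ and $|\widehat\mu_S-\bar\mu_S|>\varepsilon/\sqrt\tau$ is $O(\varepsilon/T)$. For $S=T$, so is the probability that $z\in\mathcal C_T$ and $|\widehat u-Ou|>\varepsilon$.*

*Proof.* Consider the system

$$
\begin{aligned}
N\{o_s\varpi_sQ_{s+1}X_{s+1}-\varpi_{s+1}\widetilde F_s\circ Q_sX_s\}&=0&&(s<S),\\
N\{Q_0X_0-(w\cdot Q_0X_0)\mathbf 1\}&=0,\\
\varpi_sX_{s,\alpha}-B(M_{s,\alpha}\circ Q_sX_s)&=0&&(s\le S,\ |\alpha|\le1),\\
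\textstyle\sum_s(B\mathbf 1)\cdot X_{s,0}&=S+1 .
\end{aligned}
$$

Choose the Taylor order $q=O(D)$ so that replacing $\widetilde F_s$ by $F_s$ changes the residual by at most $\zeta$, for all $|X|\le\Gamma_1$ on $\mathcal G_S$. The system is admissible for some $D_1=O(D)$.

At $X=J$, condition (Q) gives $\|Q_sJ_s-\varpi_s\rho_s\|_*\lesssim\zeta$. By (A1), (A2) and $\rho_0=\mathbf 1/\bar l$, the first three residuals are then $\lesssim\zeta$. The fourth is zero. Lemma A1, with $\eta\le\zeta^2$, now gives $\mathrm E\|AX-c\|_\nu^2\lesssim\zeta^2$ for $X=O^t\widehat J$.

Put $K=2L(T+1)^3/\varepsilon$. We discard the paths in $\mathcal C_S$ for which any of the following fails. Each discarded event has probability $O(\varepsilon/T)$.

1. $z\in\mathcal G_S$, and $|\varpi_s|\ge\kappa$ for all $s\le S$.
2. $|AX-c|\lesssim\zeta$. This uses Markov's inequality and $f\le(S+1)\nu$.
3. All entries of $l_{s'}/l_s$ with $s\le s'$ are at most $K$. Each entry has mean one under $\omega$, and $f\le2\omega$ on $\mathcal C_S$.
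4. $w\cdot l_S=f/\omega\ge1/K$.

Fix a remaining path. Put $\widehat\rho_s=Q_sX_s/\varpi_s$, $b=w\cdot\widehat\rho_0$ and $\zeta'=\zeta/\kappa^2=\Lambda^{-C_1}$. Define

$$
e_0=\widehat\rho_0-b\mathbf 1,\qquad e_{s+1}=\widehat\rho_{s+1}-(l_{s+1}/l_s)\circ\widehat\rho_s.
$$

The first two equations give $\|e_s\|_*\lesssim\zeta'$. Unrolling the recursion yields

$$
\widehat\rho_s-b\,l_s=\sum_{j\le s}(l_s/l_j)\circ e_j.
$$

Every multiplier is tame by item 3, so $\|\widehat\rho_s-b\,l_s\|_*\lesssim\zeta'$. The third equation then gives

$$
|X_{s,\alpha}-bB(M_{s,\alpha}\circ l_s)|\lesssim\zeta'\qquad(|\alpha|\le1).
$$

The fourth gives $|b\bar l-1|\lesssim\zeta'$. Since $1/(S+1)\le\bar l\le2$, we conclude that $|X_{s,\alpha}-J_{s,\alpha}|\lesssim\zeta'$ for $|\alpha|\le1$.

The denominator in (3) is $w\cdot l_S/\bar l^2\ge1/(4K)$, and the vectors involved have norm $\lesssim1$. A large absolute $C_1$ therefore gives both claims. The final projections do not increase the errors, since $|\bar\mu_S|\le\Lambda^6$ and $|u|\le1/\sigma$. ∎

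**Lemma A3.** *Under (Q), $\mathrm E\|\omega-f\|_1=O(\varepsilon)$ and $\mathrm E\,\mathrm E_f|\widehat u-Ou|=O(\varepsilon/\sigma)$, where the densities are those of the full path.*

*Proof.* Let $\widetilde\mu_s=\widehat\mu_s$ if $|\widehat\mu_s-\bar\mu_s|\le\varepsilon/\sqrt\tau$, and $\widetilde\mu_s=\bar\mu_s$ otherwise. Let $\widetilde\omega$ be the process with these drifts.

Let $\mathrm{mmse}(x)$ be the Bayes risk for estimating $y$ from $\sqrt x\,y+\xi$. It is nonincreasing, and the mutual information is $I(y;z_{1:T})=\frac12\int_0^\tau\mathrm{mmse}(x)\,dx$ (Guo et al., 2005). The chain rule gives

$$
\mathrm{KL}(f\|\widetilde\omega)=\frac\delta2\sum_{s<T}\mathrm E_f|y-\widetilde\mu_s|^2-I(y;z_{1:T})\le\frac\delta2\mathrm{mmse}(0)+\frac{\varepsilon^2}2\le\varepsilon^2 .
$$

So the total variation distance between $f$ and $\widetilde\omega$ is at most $\varepsilon$.

Let $\mathcal A$ be the event that $f(z_{1:s})>2\widetilde\omega(z_{1:s})$ for some $s$. Stopping at the first such $s$ shows that $\widetilde\omega(\mathcal A)\le f(\mathcal A)/2$. Hence $f(\mathcal A)\le2\varepsilon$.

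Outside $\mathcal A$, the first $S$ with $\widehat\mu_S\ne\widetilde\mu_S$ has $z\in\mathcal C_S$. Summing Lemma A2 over $S$ shows that, except with probability $O(\varepsilon)$, all drifts agree and $z\in\mathcal C_T$. On that event $\omega=\widetilde\omega$, which gives the first claim. The second follows from Lemma A2 and $|\widehat u|,|u|\le1/\sigma$. ∎

We now verify (Q). For $a\in[-1,1]^L$ and $|v|\le1$, let

$$
\mathcal K=(v,\ a\circ v,\ \ldots,\ a^t\circ v),\qquad s(\mathcal K)=\min_{|p|=1}|\mathcal Kp|\le1,
$$

where powers of $a$ are entrywise.

**Lemma A4.** *Let $G\le L$ and $t=\lceil4L/G\rceil$. Let $\mathcal P_{G,L}$ be the set of proportion matrices such that*

$$
\|\Pi\mathcal K\|_F\ge10^{-5}L^{-6}s(\mathcal K)^3\quad\text{for all }a\text{ and }v.
$$

*Its uniform probability is at least $1-2^{-L}$.*

*Proof.* We may assume $t<L$, since otherwise $s(\mathcal K)=0$. Generate $\Pi$ by normalizing the rows of a matrix $U$ of independent standard exponentials. Except with probability $Ge^{-1.6L}$, all row sums are at most $4L$, and then $\|U\|\le4L^2$.

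Fix $b=2^{-j}$ and put $x=b^3/(1000L^5)$. Suppose that $\mathcal K'$ is a fixed matrix with $s(\mathcal K')\ge b/2$. By the Cauchy–Binet formula, it has a maximal minor of size at least $(b/2\sqrt L)^{t+1}$. Condition on the other entries of $U$ and use that the exponential density is at most one. This gives

$$
\mathrm P(\|U\mathcal K'\|_F\le x)\le(4x\sqrt L/b)^{G(t+1)}\le(4x\sqrt L/b)^{4L}.
$$

Cover the pairs $(a,v)$ by a grid of mesh $h=x/(8L^4)$ with at most $(3/h)^{2L}$ points. Moving to the grid changes $\mathcal K$ by at most $L^2h$ in Frobenius norm. Hence a pair with $s(\mathcal K)\ge b$ and $\|U\mathcal K\|_F\le x/2$ yields a grid point of the kind just considered. The probability that such a grid point exists is at most

$$
(24L^4/x)^{2L}(4x\sqrt L/b)^{4L}=(0.384\,b)^{2L}.
$$

The sum over $j\ge0$ is at most $2\cdot6^{-L}$. Outside these events, $\|U\mathcal K\|_F\ge s(\mathcal K)^3/(16000L^5)$ for all pairs. Dividing by the row sums completes the proof. ∎

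We shall use the inequality of Carbery and Wright (2001): a nonzero polynomial $p$ of degree at most $j$ in a Gaussian vector satisfies $\mathrm P(|p|\le x\|p\|_{L^2})\le Cjx^{1/j}$. With a union bound, it shows the following. Given $L^2$ vectors $c$ and $L^2$ symmetric matrices $A$, there is one unit vector $\theta$ such that

$$
|c|\lesssim|\theta\cdot c|,\qquad\|A\|_F\lesssim|\theta^tA\theta|\qquad\text{for all of them.} \tag{A3}
$$

**Lemma A5.** *Condition (Q) holds with $D=O(t)$ in case (a) with $t=r+1$, and in case (b) with $t=\lceil4L/G\rceil$.*

*Proof.* Let $\mathcal O^*v=(B(\mu^\alpha\circ v))_{|\alpha|\le t}$, where $\mu^\alpha=(\mu_k^\alpha)_k$. We first show that

$$
\|v\|_*\lesssim|\mathcal O^*v|^{1/(3t+3)}\qquad(|v|\le1). \tag{A4}
$$

Apply (A3) to the differences $\mu_k-\mu_l$, and put $a_k=\theta\cdot\mu_k/\Lambda$. Every member of $\Psi$ is then $\Lambda^{O(1)}$ times a vector $\psi(a)$, where $\psi:\mathbb R\to[-1,1]$ is 1-Lipschitz. Let

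$$
\eta=\max_{j\le t}|B(a^j\circ v)|\le\min(1,|\mathcal O^*v|).
$$

In both cases, $s(\mathcal K)\lesssim\eta^{1/3}$. In case (b), this follows from Lemma A4 and $W\succeq\sigma\Pi^t\Pi$. In case (a), let the columns of $V$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $W$. Some unit vector $p$ has $V^t\mathcal Kp=0$, and then $\sqrt\sigma|\mathcal Kp|\le|B\mathcal Kp|\le\sqrt{t+1}\,\eta$.

Regard the minimizing vector $p$ as a polynomial, so that $|p(a)\circ v|\lesssim\eta^{1/3}$. For each complex root $z_j$ of $p$, let $x_j$ be the nearest point of $[-1,1]$. For $x\in[-1,1]$,

$$
|x-z_j|\ge\tfrac14\max(1,|z_j|)\,|x-x_j|.
$$

The leading coefficient of $p$ times $\prod_j\max(1,|z_j|)$ is at least $2^{-t}$ in absolute value. Hence $\prod_j|x-x_j|\le8^t|p(x)|$ on $[-1,1]$.

For $\beta\in(0,1]$, convolve $\psi$ with $N(0,\beta^2)$. This changes it by at most $\beta$ and makes its divided differences of order $j$ at most $\beta^{-j}$. The Newton interpolant at the nodes $x_j$ has coefficients of total absolute value at most $(2/\beta)^t$. The remainder at $x$ is at most $\beta^{-t}\prod_j|x-x_j|$. Therefore

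$$
|B(\psi(a)\circ v)|\le\beta+(2/\beta)^t\eta+(8/\beta)^t|p(a)\circ v|.
$$

Taking $\beta=8\eta^{1/(3t+3)}$ proves (A4). If this $\beta$ exceeds one, (A4) is trivial, and the case $\eta=0$ follows by letting $\beta\to0$.

Now write $\Sigma$ and $\Sigma_{(s)}$ for the common prior and posterior covariances. Given $z_{1:s}$ and $k$, the vector $y^*=\Sigma\Sigma_{(s)}^{-1}y-\Sigma Y_s$ is normal with mean $\mu_k$ and a covariance $\Sigma'$ free of $k$. Thus $\mathrm E_\xi(y^*+\mathrm i\Sigma'^{1/2}\xi)^\alpha$ is a real polynomial in $(y,Y_s)$ with conditional mean $\mu_k^\alpha$. It follows that $\mathcal O^*=H_s\mathcal O_s$, where $H_s$ is a matrix polynomial in $Y_s$ of degree at most $t$ with coefficients $\Lambda^{O(t)}$.

Take $\varpi_s=\kappa=1$ and

$$
Q_s=(\mathcal O^{*t}\mathcal O^*+\lambda I)^{-1}\mathcal O^{*t}H_s.
$$

The error $e=v-Q_s\mathcal O_sv$ satisfies $|e|\le|v|$ and $|\mathcal O^*e|\le\sqrt\lambda|v|$. By (A4), a choice $\lambda=\Lambda^{-O(t)}$ gives (Q). ∎

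**Lemma A6.** *In case (c), condition (Q) holds with $t$ and $D$ depending only on $r$.*

*Proof.* Let $\mathsf m_j(a,b)$ be the $j$th moment of $N(a,b)$. Consider signed measures $\varsigma$ with $r+1$ atoms in $[-1,1]\times[0,1]$ and weights in $[-1,1]$. Let $\|\varsigma\|$ be the supremum of $\int\psi\,d\varsigma$ over 1-Lipschitz $\psi$ with $|\psi|\le1$.

By Hilbert's basis theorem there is a $t=t(r)\ge1$ such that, if $\int\mathsf m_j\,d\varsigma=0$ for $j\le t$, then this holds for all $j$. In that case $\varsigma=0$, because the functions $x\mapsto e^{ax+bx^2/2}$ are linearly independent for distinct $(a,b)$.

Both $\|\varsigma\|$ and the moments are continuous semialgebraic functions of the atoms and weights, which range over a compact set. The Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) therefore gives $\gamma_r\in(0,1]$ and $C_r$ with

$$
\|\varsigma\|\le C_r\max_{j\le t}\Big|\int\mathsf m_j\,d\varsigma\Big|^{\gamma_r}. \tag{A5}
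$$

We deduce that, whenever $|Y_s|\le\Lambda^4$,

$$
\|v\|_*\lesssim|\mathcal O_sv|^{\gamma_r}\qquad(|v|\le1). \tag{A6}
$$

The map from prior to posterior parameters has a $\Lambda^{O(1)}$-Lipschitz inverse. Apply (A3) to the differences of posterior parameters, and put

$$
\omega_k=\big(\theta\cdot\mu_{k,s}/\Lambda^6,\ \theta^t\Sigma_{k,s}\theta/\Lambda^{12}\big).
$$

Then $\Delta_{kl}\lesssim|\omega_k-\omega_l|$. With $\eta=|\mathcal O_sv|$, each vector $x_j=(v_k\mathsf m_j(\omega_k))_k$ with $j\le t$ has $|Bx_j|\le\eta$. So it lies within $\eta/\sqrt\sigma$ of the column space of $V$, with $V$ as in Lemma A5.

Choose a set $\mathcal I$ of $r$ rows of $V$ with maximal absolute determinant. By Cramer's rule, row $k$ equals $\sum_{i\in\mathcal I}c_{ki}V_i$ with $|c_{ki}|\le1$. Hence the measure

$$
\varsigma_k=v_k\delta_{\omega_k}-\sum_{i\in\mathcal I}c_{ki}v_i\delta_{\omega_i}
$$

has at most $r+1$ atoms, and its first $t+1$ moments are $\lesssim\eta$. For a unit vector $e$, write

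$$
\sum_k(Be)_kv_k\delta_{\omega_k}=\sum_k(Be)_k\varsigma_k+\varsigma'.
$$

The measure $\varsigma'$ has at most $r$ atoms, weights at most $L$, and moments $\lesssim\eta$. Applying (A5) to each $\varsigma_k$ and to $\varsigma'/L$ proves (A6).

The block of $\mathcal O_sv$ with $\alpha=0$ is $Bv$. So a constant matrix $P$ of norm at most $\sigma^{-1/2}$ satisfies $P\mathcal O_s=I-VV^t$. Put $H=\mathcal O_sV$ and

$$
\mathcal Q=P+V(H^tH+\lambda I)^{-1}H^t(I-\mathcal O_sP).
$$

The error $e=v-\mathcal Q\mathcal O_sv=\lambda V(H^tH+\lambda I)^{-1}V^tv$ satisfies $|e|\le|v|$ and $|\mathcal O_se|\le\sqrt\lambda|v|$. By (A6), $\|e\|_*\lesssim\lambda^{\gamma_r/2}|v|$.

For $s=0$, take $\varpi_0=1$ and $Q_0=\mathcal Q$. For $s\ge1$, let $\varpi_s$ be $\det(H^tH+\lambda I)$ divided by its maximum on $|Y_s|\le\Lambda^4$, and let $Q_s=\varpi_s\mathcal Q$. The determinant is only $r\times r$, so both are polynomials of degree at most $j=2(r+1)t$. On that ball they are bounded by $\Lambda^{O(t)}\lambda^{-1/2}$. Their coefficients are therefore at most $\Lambda^{O(j)}\lambda^{-1/2}$.

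Under each $h_k$, the vector $Y_s$ is normal, with mean of size $\Lambda^{O(1)}$ and covariance eigenvalues between $\delta$ and $\Lambda^{O(1)}$. A Hermite expansion shows that $\|\varpi_s\|_{L^2}\ge\Lambda^{-O(j)}$. The Carbery–Wright inequality then supplies $\kappa=\Lambda^{-O(j)}$, *independently of $\lambda$*. Finally, take $\lambda=\Lambda^{-O(j/\gamma_r)}$. ∎

**Completion of the proof.** Almost surely $\pi_i$ lies in the range of $W$. Hence, on paths, $f_i/f=c_i\cdot u$, where $c_i=B^+\pi_i$ satisfies $\mathrm E\,c_ic_i^t\preceq I$.

Put $\Omega=\mathrm E_fuu^t$, whose rank is at most that of $W$. The average of $u$ over cluster $i$ has conditional mean $\Omega c_i$, and its expected conditional covariance is at most $\Omega/n_i$. Let $\widetilde c_i$ be $(\Omega+\lambda_0I)^{-1}$ times this average. Then

$$
\mathrm E\,\mathrm E_f\{(\widetilde c_i-c_i)\cdot u\}^2\le\operatorname{tr}\{(\lambda_0^2\Omega+\Omega^2/n_i)(\Omega+\lambda_0I)^{-2}\}\le L\lambda_0+\operatorname{rank}(W)/n_i.
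$$

With $\lambda_0=\varepsilon^2/(16L)$, the function $f\,\widetilde c_i\cdot u$ has $L^1$ risk at most $\varepsilon/4+\sqrt{\operatorname{rank}(W)/n_i}$.

Run Algorithm 1 with $\varepsilon$ replaced by $\Lambda^{-C}$, and estimate $\widehat\Omega$ from $\Lambda^{2C}$ clusters. The expected $L^1$ distance between (4) and $f\,\widetilde c_i\cdot u$ is at most a polynomial in $1/\sigma$ and $1/\lambda_0$ times

$$
\mathrm E\|\omega-f\|_1+\mathrm E\,\mathrm E_f|\widehat u-Ou|+\mathrm E\|\widehat\Omega-O\Omega O^t\|.
$$

By Lemma A3, this is at most $\varepsilon/4$ for a large absolute $C$.

Under $\phi$, the vector $Y_T/\tau$ has density $\phi_{1/\tau}$ and is independent of the centered path. Also, $f_i(z)/\phi(z)$ equals $(f_i*\phi_{1/\tau})/\phi_{1/\tau}$ evaluated at $Y_T/\tau$. Hence the expected $L^1$ distance from (5) to $f_i*\phi_{1/\tau}$ equals the $L^1$ error of $p$ on paths.

Finally, Pinsker's inequality gives $\|f_i*\phi_{1/\tau}-f_i\|_1\le\sqrt dR/\tau\le\varepsilon/4$. The same argument applies to $\widehat f$. ∎

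## A2 Proof of Theorem 2

Let $\mathsf H_j$ be the orthonormal Hermite polynomials. We need nodes $a_1,\ldots,a_L$ such that

$$
\sum_k\Pi_{gk}\mathsf H_j(a_k)=0\qquad(g\le G,\ 1\le j\le t). \tag{A7}
$$

For part (a), take the Gauss–Hermite rule with $r+1$ nodes, which is exact to degree $2r+1$. Repeat its heaviest node $G$ times, and let group $g$ use the $g$th copy together with the other $r$ nodes. Then $\Pi$ contains a $G\times G$ diagonal submatrix with entries at least $1/(r+1)$. Thus (C2) and (C3) hold with $\sigma=c_r/L$.

For part (b), we use the following lemma.

**Lemma A7.** *Let $M=L/G$ be large and $t=\lfloor c\log M\rfloor$. With probability at least $1-M^{-1/8}$ over a uniform $\Pi$, (A7) has a solution with $|a_k|\le\sqrt{6\log L}+1$.*

*Proof.* With $U$ as in Lemma A4, put $u_k=(1,U_{1k}-1,\ldots,U_{Gk}-1)$. Then $\mathrm E\,u_ku_k^t=I$. It suffices to solve $\sum_ku_k\mathsf H_j(a_k)=0$ for $1\le j\le t$.

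Draw independent standard normal variables $a_k^0$. For $b=(b_1,\ldots,b_t)$ with $b_j\in\mathbb R^{G+1}$, put

$$
p_{b,k}(a)=\sum_j(u_k\cdot b_j)\mathsf H_j(a),\qquad a_k(b)=a_k^0+M^{-1/4}\operatorname{clip}\{p_{b,k}'(a_k^0)\},
$$

where clip is projection onto $[-1,1]$. The map $\Phi(b)=(\sum_ku_k\mathsf H_j(a_k(b)))_{j\le t}$ is continuous. By Brouwer's theorem, it has a zero if $b\cdot\Phi(b)>0$ for all $|b|=1$.

Let $\varphi(x)=\min(x^2,|x|)$. Taylor's formula gives

$$
b\cdot\Phi(b)\ge\sum_kp_{b,k}(a_k^0)+M^{-1/4}\sum_k\varphi\{p_{b,k}'(a_k^0)\}-M^{-1/2}\sum_k\sup_{|a-a_k^0|\le1}|p_{b,k}''(a)|. \tag{A8}
$$

For independent copies $X_k$ of a random vector and a 2-Lipschitz $\chi$ with $\chi(0)=0$, symmetrization and contraction give

$$
\mathrm E\sup_{|b|\le1}\Big|\sum_k\{\chi(b\cdot X_k)-\mathrm E\chi(b\cdot X_k)\}\Big|\le8\sqrt{L\,\mathrm E|X_1|^2}. \tag{A9}
$$

We bound the three sums in (A8), writing $C$ for an absolute constant.

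- The first is at most $|\sum_k(u_k\mathsf H_j(a_k^0))_j|$ in absolute value. This has expectation at most $C^tLM^{-1/2}$.
- For the second, $p_{b,k}'(a_k^0)$ is linear in $b$. Its second moment is at least one and, by Gaussian hypercontractivity, its fourth moment is at most $C^t$. The Paley–Zygmund inequality shows that the sum has mean at least $C^{-t}L$. By (A9), its largest deviation over $b$ has expectation at most $C^tLM^{-1/2}$.
- The third is at most $\sum_j\sum_k|u_k\cdot b_j|Z_k$, where $Z_k=\max_{j\le t}\sup_{|a-a_k^0|\le1}|\mathsf H_j''(a)|$. The Hermite addition formula gives $\mathrm EZ_k^2\le C^t$. By (A9), its supremum over $b$ has expectation at most $C^tL$.

With probability at least $1-M^{-1/8}$, these three random quantities are at most $4M^{1/8}$ times their expectations, and $\max_k|a_k^0|\le\sqrt{6\log L}$. Then (A8) gives

$$
b\cdot\Phi(b)\ge L\big(C^{-t}M^{-1/4}-12C^tM^{-3/8}\big),
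$$

which is positive when $c$ is small and $M$ is large. ∎

Except with probability $1/L$, the first row of $\Pi$ has entries at least $L^{-3}$. This gives (C2) with $\sigma=L^{-4}$.

In either case, put $\beta=1/(100L)$. For a unit vector $\theta$, define the components by

$$
\mu_k=\sqrt{1-\beta^2}\,a_k\theta,\qquad\Sigma=I-(1-\beta^2)\theta\theta^t.
$$

They satisfy (C1). The density of group $g$ relative to $N(0,I)$ is

$$
1+\sum_{j\ge1}c_{gj}\mathsf H_j(\theta\cdot y),\qquad c_{gj}=(1-\beta^2)^{j/2}\sum_k\Pi_{gk}\mathsf H_j(a_k).
$$

By (A7), $c_{gj}=0$ for $j\le t$. A Gaussian integral gives $1+\sum_jc_{gj}^2\le\beta^{-1}\max_ke^{a_k^2/2}\le d^8$.

Choose $\lfloor e^{\sqrt d/5}\rfloor$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Random vectors have this property for large $d$. Let $\mathcal L_\theta$ be the likelihood ratio of $(g,y_1,\ldots,y_n)$ against the null law, under which the $y_j$ are standard normal and independent of $g$.

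Let $\vartheta=d^{5-t/8}$. We may assume $\vartheta<2$, since otherwise the null answer is always valid. Under the null law, $\mathrm E\mathcal L_\theta^2\le d^{8n}$, and for $\theta\ne\theta'$,

$$
|\mathrm{Cov}(\mathcal L_\theta,\mathcal L_{\theta'})|\le\big(1+d^{8-(t+1)/4}\big)^n-1\le\vartheta^2/2 .
$$

Suppose that a query exceeds its null expectation by more than $\vartheta$ for $A$ of the directions. The Cauchy–Schwarz inequality gives $A^2\vartheta^2\le Ad^{8n}+A^2\vartheta^2/2$. Counting both signs, the null answer is valid for all but

$$
4d^{8n}/\vartheta^2=\exp\{O(d^{1/4}\log d)\}
$$

directions. Hence, after fewer than $e^{\sqrt d/10}$ queries, null answers remain valid for a fraction $1-o(1)$ of the directions, whatever the internal randomness of the algorithm.

Finally, consider the set where $\theta\cdot y$ is within $3\beta$ of some $\sqrt{1-\beta^2}\,a_k$. It has probability at least $0.99$ under direction $\theta$. Under any other chosen direction, $\theta\cdot y$ has variance at least $1/2$ in each component, so the probability is at most $0.04$. The pooled densities are therefore at $L^1$ distance at least $1.9$ from each other. The output after null answers is accurate for at most one direction, so the average success probability is $o(1)$. ∎
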